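# HOW GOOD IS THE BEST STATE RELEVANCE WEIGHT OF THE APPROXIMATE LINEAR PROGRAM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an α-discounted Markov decision process and $m\ge2$ features whose span contains the constants and approximates the optimal cost-to-go uniformly within ε. Le Tallec and Weber proposed a choice of state relevance weight for the approximate linear program. Under a uniqueness assumption, it bounds the loss of the greedy policy independently of $m$. We show that no choice of weight achieves this in general if the program is solved to a vertex. When $\alpha^2m\ge1$, the worst-case loss with the best weight is exactly $2\alpha(m-1)\varepsilon/(1-\alpha)^2$, and combining $k\le m-1$ vertex solutions divides it by exactly $k$. These lower bounds hold for every α. The loss can still be linear in $m$ if the solver returns the analytic center of the optimal set. If it returns the centroid and $\alpha\ge1-1/(4m)$, a factor of order at least $\sqrt{m/\log m}$ can remain.

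## 1. Introduction

De Farias and Van Roy [1] bounded the error of the approximate linear program (ALP) in a norm given by its state relevance weight $c$. They bounded the loss of the greedy policy in a norm given by that policy's occupancy measure. Le Tallec and Weber [2] proposed to make the two norms equal. They obtained such a weight under the assumption that a certain limiting ALP has a unique solution. De Farias and Weber [3] proved the existence of weights solving a family of fixed point equations, and obtained a policy with loss proportional to the approximation error. Recently, Li, Cire, Diamant and Sarhangian [4] gave a dual-based weight iteration that converges under sufficient smoothing, with an a posteriori bound. Another approach combines the solutions for several weights [5].

To our knowledge, this work leaves open what the *best* weight can guarantee. We show that the answer depends on which optimal solution the solver returns, a choice left arbitrary in [2].

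Section 2 reviews the ALP. In Section 3, we construct an instance where every combination of $k$ vertex solutions, for any weights, loses almost $(m-1)/k$ times $2\alpha\varepsilon/(1-\alpha)^2$. Section 4 proves that this factor is exact when $\alpha^2m\ge1$. Section 5 treats solvers that return a central point of the optimal set. In Section 6, we deduce that the uniqueness assumption of [2] fails on an open set of instances when $\alpha(m-1)>1$.

### 1.1. Framework.

The state space $\mathcal S$ and the action sets are finite, and $\alpha\in(0,1)$. A stationary policy $u$ has cost vector $g_u$, transition matrix $P_u$ and cost-to-go $J_u$. We write $TJ=\min_u(g_u+\alpha P_uJ)$, and $J^*$ for the optimal cost-to-go. A policy, possibly randomized, is *greedy* for $J$ if it attains the minimum in $TJ$.

An *instance* consists of such a process, an initial distribution ν, and a feature matrix Φ with $m$ independent columns. We assume that their span $L$ contains the constant vector $\mathbf 1$. The *loss* of $u$ is $\nu^T(J_u-J^*)$. Put
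$$\varepsilon=\min_{J\in L}\|J^*-J\|_\infty,\qquad \Lambda=\frac{2\alpha\varepsilon}{(1-\alpha)^2}.$$

In all our examples the cost does not depend on the action, as in Assumption 1.1 of [2]. Adding a constant makes the costs nonnegative without changing any loss.

## 2. The approximate linear program

For a weight $c>0$, the program is
$$(ALP):\qquad \max\{c^TJ: J\in\Pi\},\qquad \Pi=\{J\in L: J\le TJ\}.$$
The polyhedron Π is defined by one inequality for each state-action pair. It contains all sufficiently negative constants, and every $J\in\Pi$ satisfies $J\le J^*$.

**Definition 2.1.** A *basic solution* is a vector that is the unique optimum of (ALP) for some $c>0$.

**Lemma 2.2.** *For $c>0$, the optimal set of (ALP) is a nonempty polytope of dimension at most $m-1$. Its vertices are basic solutions.*

*Proof.* Since $J\le J^*$ on Π and $c>0$, the superlevel sets of the objective are compact. The objective is nonzero on $L$, which gives the dimension bound. A vertex of the optimal set is a vertex of Π, so it is the unique maximizer on Π of some form $d^TJ$. It is then the unique optimum for $c+td$ whenever $t>0$, and $c+td>0$ for small $t$. □

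Basic solutions are therefore what the simplex method returns. They are also what any exact solver returns for almost every $c$.

Let $\mu_u^T=(1-\alpha)\nu^T(I-\alpha P_u)^{-1}$. If $c$ is a probability distribution, $J$ is optimal for $c$, and $u$ is greedy for $J$, then [1] gives
$$\|J^*-J\|_{1,c}\le\frac{2\varepsilon}{1-\alpha},\qquad \nu^T(J_u-J^*)\le\frac{\|J^*-J\|_{1,\mu_u}}{1-\alpha}.$$
The weight is *self-consistent* if $c=\mu_u$. In that case
$$\nu^T(J_u-J^*)\le\frac{2\varepsilon}{(1-\alpha)^2}.\tag{2.1}$$
This is the guarantee sought in [2], for a constant Lyapunov function. (Equation (3.3) there omits one factor $1/(1-\alpha)$.)

## 3. A lower bound for all weights

**Definition 3.1.** A vector $J\in\mathbb R^{\mathcal S}$ is a *combination* of $J_1,\dots,J_k$ if $J(x)=J_1(x)$ at every state where $J_1(x)=\dots=J_k(x)$.

This covers averages, affine extrapolations, pointwise maxima and pointwise medians. For $k=1$, the only combination is $J_1$.

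**Theorem 3.2.** *Let $\alpha\in(0,1)$, $1\le k\le m-1$ and $\rho<(m-1)/k$. There is an instance with $m$ features and $\varepsilon>0$ in which every policy that is greedy for a combination of $k$ basic solutions has loss greater than $\rho\Lambda$.*

### 3.1. The instance.

Let $n=m-1$ and $[n]=\{1,\dots,n\}$. Choose
$$\frac nk-1<B<\frac nk,\qquad 0<\gamma<\alpha .$$
Let $e_0,\dots,e_n$ be the unit vectors of $\mathbb R^m$, and let $e_I$ be the average of the $e_i$ with $i\in I$. There is a state $t_I$ for each $I\subseteq[n]$ with $|I|\in\{1,k\}$. Those with $|I|=k$ are called *traps*. There are three more states $o,s,b$, and the process starts at $s$.

| State | Row of Φ | Cost | Actions |
|---|---|---|---|
| $o$ | $e_0$ | $0$ | stay |
| $t_I$ | $e_I$ | $B$ | exit to $o$; at a trap, also stay |
| $s$ | $e_{[n]}$ | $B$ | exit to $o$; go to any chosen trap |
| $b$ | $e_{[n]}$ | $(1-\gamma)(B-1)$ | one action, leading to $s$ with probability $\gamma/\alpha$ and to $o$ otherwise |

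The rows sum to one, so $\mathbf 1\in L$. Exiting is optimal. With $\theta=(0,B,\dots,B)$, we have $J^*=\Phi\theta$ except at $b$, where $J^*(b)=B-(1-\gamma)$. Since $b$ and $s$ have the same features, $\varepsilon=(1-\gamma)/2$.

**Lemma 3.3.** *If $J(t_I)<J(o)$ for some trap $t_I$, every policy greedy for $J$ has loss*
$$\frac{\alpha B}{1-\alpha}=B\,\frac{1-\alpha}{1-\gamma}\,\Lambda.\tag{3.1}$$

*Proof.* From $s$, the policy moves to a trap that minimizes $J$. There it strictly prefers staying to exiting. Its cost is $B/(1-\alpha)$, whereas $J^*(s)=B$. □

### 3.2. The optimal sets.

Write $J=\Phi(\theta-z)$, $z_I=e_I^Tz$ and $\bar z=z_{[n]}$.

**Lemma 3.4.** *For every $c>0$, the optimal set of (ALP) is a face of the simplex*
$$\Delta=\{z\ge0:\ z_0=0,\ \bar z=1\}.$$

*Proof.* The constraints are
$$
\begin{aligned}
z_0&\ge0 &&\text{(state } o),\\
z_I\ge\alpha z_0,\qquad \bar z&\ge\alpha z_0&&\text{(exits)},\\
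z_I&\ge\alpha(z_I-B)&&\text{(staying in a trap)},\\
\bar z&\ge\alpha(z_I-B)&&\text{(entering a trap)},\\
(1-\gamma)(\bar z-1)&\ge(\alpha-\gamma)z_0&&\text{(state } b).
\end{aligned}\tag{3.2}
$$
They hold on Δ, because there $z_I-B\le n/k-B<1$ for every trap.

Conversely, a feasible $z$ satisfies $z\ge0$ and $\bar z\ge1$. The point
$$z'=(0,z_1/\bar z,\dots,z_n/\bar z)\tag{3.3}$$
then lies in Δ and satisfies $z'\le z$. The program minimizes $c^T\Phi z$, and every entry of $\Phi^Tc$ is positive. Hence every optimum lies in Δ. □

*Proof of Theorem 3.2.* By Lemma 3.4, each basic solution has the form $z=ne_i$. Given $k$ of them, choose a set $I$ of size $k$ containing their indices. All $k$ solutions equal $0$ at $o$ and $B-n/k<0$ at $t_I$. So does every combination, and Lemma 3.3 applies. The coefficient of Λ in (3.1) tends to $n/k$ as $B\uparrow n/k$ and $\gamma\uparrow\alpha$. □

The state $b$ forces an average error of one on $n$ coordinates. A vertex puts the whole error on one coordinate. The weight decides which coordinate this is, but the greedy policy always finds it.

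## 4. A matching upper bound

A *Lyapunov function* is a positive $V\in L$ with $\alpha P_uV\le\beta V$ for all $u$, where $\beta<1$. Put $\varepsilon_V=\min_{J\in L}\max_x|J^*(x)-J(x)|/V(x)$.

**Theorem 4.1.** *Consider any instance, and let $1\le k\le m-1$.*

*(a) For every Lyapunov function $V$, there is a convex combination of at most $k$ basic solutions all of whose greedy policies satisfy*
$$J_u-J^*\le\frac mk\,\frac{2\beta\varepsilon_V}{(1-\beta)^2}\,V .$$

*(b) If $\alpha^2m\ge1$, there is such a convex combination all of whose greedy policies satisfy*
$$J_u-J^*\le\frac{m-1}{k}\,\Lambda\mathbf 1 .$$

The factor $(m-1)/k$ of Theorem 3.2 is thus exact when $\alpha^2m\ge1$. For smaller α, part (a) with $V=\mathbf 1$ places the exact factor between $(m-1)/k$ and $m/k$. The theorem is an existence statement: its weights are constructed from $J^*$.

Fix an optimal policy $u^*$ and define the affine map
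$$R(J)=g_{u^*}+\alpha P_{u^*}J-J=(I-\alpha P_{u^*})(J^*-J).$$
For $J\in\Pi$,
$$0\le TJ-J\le R(J)\le J^*-J.\tag{4.1}$$

**Lemma 4.2.** *Let $q\ge k$. Suppose that $Y$ is a convex combination of at most $q$ basic solutions and $R(Y)\le\sigma V$. Then there is a convex combination of at most $k$ of them all of whose greedy policies satisfy*
$$J_u-J^*\le\frac qk\,\frac{\beta\sigma}{1-\beta}\,V.$$

*Proof.* Keep the $k$ largest coefficients, whose sum is at least $k/q$, and renormalize to obtain $J\in\Pi$. Since $R$ is affine and nonnegative on Π, we have $R(J)\le(q/k)\sigma V$. For $u$ greedy,
$$J_u-J=\sum_{t\ge0}(\alpha P_u)^t(TJ-J).$$
Subtract the term $t=0$ and use $TJ\le J^*$ and (4.1). This gives
$$J_u-J^*\le J_u-TJ\le\frac qk\,\sigma\sum_{t\ge1}\beta^tV.\qquad\square$$

Keeping the largest coefficients in Carathéodory's theorem is a standard device; see [6] for the related geometry. The feasible point $J_0$ below comes from the argument of [1].

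*Proof of Theorem 4.1.* (a) Choose $\bar J\in L$ with $J^*\le\bar J\le J^*+2\varepsilon_VV$. Put $\delta=2\varepsilon_V/(1-\beta)$ and $J_0=\bar J-\delta V$. Then
$$TJ_0\ge T(J^*-\delta V)\ge J^*-\beta\delta V\ge J_0,$$
so $J_0\in\Pi$. By (4.1),
$$J\in\Pi,\quad J\ge J_0\quad\Longrightarrow\quad R(J)\le\delta V.\tag{4.2}$$

Let $Z$ maximize $\mathbf 1^TJ$ over $\{J\in\Pi:J\ge J_0\}$, and let $y\ge0$ be optimal multipliers for the constraints $J\ge J_0$. Then $Z$ is optimal in (ALP) for $c=\mathbf 1+y>0$. By Lemma 2.2 and Carathéodory's theorem, $Z$ lies in a simplex Σ spanned by at most $m$ basic solutions. Apply Lemma 4.2 to $Z$, with $q=m$ and $\sigma=\delta$.

(b) Take $V=\mathbf 1$ and $\beta=\alpha$. Suppose that some point above $J_0$ is a convex combination of at most $m-1$ vertices of Σ. Then (4.2) and Lemma 4.2 give the result.

Otherwise Σ has $m$ vertices, and its affine hull is $\{J\in L:c^TJ=c^TZ\}$. This hyperplane contains a point $Y=\bar J-t\mathbf 1$. Since $Z\ge J_0$, we have $t\le\delta$, so the whole segment from $Z$ to $Y$ lies above $J_0$. By assumption it cannot meet the relative boundary of Σ. Hence $Y\in\Sigma$.

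The entries of $J^*-Y$ lie in $[t-2\varepsilon,t]$. Every entry of $R(Y)$ is therefore at most
$$t-\alpha(t-2\varepsilon)\le2\varepsilon(1+\alpha)=(1-\alpha^2)\delta .$$
Apply Lemma 4.2 to $Y$ with $q=m$, and note that $m(1-\alpha^2)\le m-1$. □

## 5. Selecting a central optimal solution

With $k=1$ and $B>1$, the barycenter of Δ yields the optimal policy in Section 3. One might hope to escape Theorem 3.2 by choosing a weight with many optimal solutions and returning a central one. We examine three such rules.

### 5.1. The analytic center.

The *analytic center* of the optimal set maximizes the sum of the logarithms of those slacks that do not vanish identically on that set. It is the limit of the central path followed by interior point methods. Repeating constraints is a known way to move this path [7].

**Proposition 5.1.** *Let $\alpha\in(0,1)$, $m\ge2$ and $\rho<m-1$. There is an instance with $m$ features, repeated actions and $\varepsilon>0$ in which, for every $c>0$, every policy greedy for the analytic center has loss greater than $\rho\Lambda$.*

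*Proof.* Take the instance of Theorem 3.2 with $k=1$, and repeat the exit action at $t_{\{i\}}$ a total of $N^i$ times. On the face of Δ with support $I$, the analytic center $z$ maximizes
$$\sum_{i\in I}N^i\log(z_i/n)+h(z).$$
Here $h$ is independent of $N$, bounded above, and finite on the relative interior. Each displayed logarithm is nonpositive.

Let $j=\max I$. Comparing $z$ with a fixed relative interior point $w$ and dividing by $N^j$ gives $\liminf_{N\to\infty}z_j\ge w_j$. Since $w_j$ can be arbitrarily close to $n$, we get $z_j\to n>B$. There are finitely many faces, so for large $N$ Lemma 3.3 applies on all of them. □

### 5.2. Gaussian smoothing.

In [2], the solution is averaged over perturbed weights $c+\sqrt v\,\xi$, with ξ standard Gaussian. We condition on the perturbed weight being positive, since the program may otherwise be unbounded. Theorem 3.2 applies almost surely to an average of $k\le m-1$ samples, whatever $c$ and $v$ are.

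For fixed $c>0$, the exact average converges as $v\downarrow0$ to the expected maximizer of $\xi^TJ$ over the optimal set. This limit is the *Steiner point* of that set.

**Proposition 5.2.** *Let $\alpha\in(0,1)$, $m\ge3$ and $\rho<(m-1)/2$. There is an instance with $m$ features and $\varepsilon>0$ in which, for every $c>0$, every policy greedy for the Steiner point has loss greater than $\rho\Lambda$.*

*Proof.* Take the instance of Theorem 3.2 with $k=2$. Let $p$ be a probability vector on $[n]$ with $p_1<\dots<p_n$. Add $N$ states with row $p$, cost $B$, and exit as their only action. The value of ε and Lemmas 3.3 and 3.4 are unaffected.

Maximizing $\xi^TJ$ means minimizing $(\sqrt N\zeta p+\xi')^Tz$, where ζ is standard normal and the law of $\xi'$ does not depend on $N$. On the face with support $I$, the Steiner point therefore tends to $\frac n2(e_{\min I}+e_{\max I})$ as $N\to\infty$. At that point some trap has value $B-n/2<0$. For large $N$, Lemma 3.3 applies on every face. □

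This proposition does not cover the exact average at a positive variance, with $c$ tuned to that variance.

### 5.3. The centroid.

The *centroid* is the mean of the uniform distribution on the optimal set. Repeating states or actions does not move the centroid of a face, so we need a different construction.

**Theorem 5.3.** *There is an absolute constant $C>0$ with the following property. For $m\ge71$ and $1-1/(4m)\le\alpha<1$, there is an instance with $m$ features and $\varepsilon>0$ in which, for every $c>0$, every policy greedy for the centroid has loss at least*
$$C\sqrt{m/\log m}\;\Lambda .$$

We first turn a polytope into an instance. We then build a polytope in which every face has a centroid with a large coordinate.

#### 5.3.1. *From a polytope to an instance.*

**Lemma 5.4.** *Let $\alpha\in(0,1)$, let $B\ge1/2$, and let $M$ be a positive integer. Let $F\subseteq[0,M]^d$ be a polytope containing a point $\le\mathbf 1$. There are an instance with $d+2$ features and $\varepsilon>0$, and an injective affine map $z\mapsto J_z$ from $F$ into $L$, such that:*

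1. *for every $c>0$, the optimal set is the image of a face of $F$;*
2. *if $\max_iz_i>B$, every policy greedy for $J_z$ has loss at least $\alpha^{2M}B\Lambda$.*

*Proof.* Index the features by $0,1,\dots,d,*$. Put $\theta=(0,B,\dots,B,\frac12)$ and $\tau=2M$.

The polyhedron $Q=(F\times\{1\})+\mathbb R_+^{d+1}$ is described by finitely many inequalities $q^Tz\ge h_q$. We can take each $q$ to be a probability vector on $\{1,\dots,d,*\}$, with $h_q=\min_Qq^Tz$. The assumptions on $F$ give $h_q\in[0,1]$. Include $q=e_*$, for which $h_q=1$.

There is an absorbing state $o$ with row $e_0$ and cost $0$. An *ordinary* state with row $q$ has cost $q^T\theta\ge\frac12$ and an exit to $o$. The states other than $o$ are the following.

- The initial state $s$ is ordinary, with row $e_*$. It can also move to any $(i,1)$.
- For $i\in[d]$ and $1\le t\le\tau$, the state $(i,t)$ is ordinary, with row $(1-t/\tau)e_*+(t/\tau)e_i$. It can also move to $(i,\min\{t+1,\tau\})$.
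- Each inequality gives an ordinary state $s_q$ and a state $b_q$, both with row $q$. The state $b_q$ has cost $(1-\alpha)(q^T\theta-h_q)$ and moves to $s_q$.

Exiting is optimal. Hence $J^*=\Phi\theta$, except that $J^*(b_q)=q^T\theta-(1-\alpha)h_q$. It follows that $\varepsilon=(1-\alpha)/2$ and $\Lambda=\alpha/(1-\alpha)$.

Write $J_z=\Phi(\theta-z)$ and identify $F$ with $F'=\{0\}\times F\times\{1\}$. The constraints at $o$ and $b_q$ read $z_0\ge0$ and $q^Tz\ge h_q$. Every feasible $z$ is therefore coordinatewise above a point of $F'$.

Every $z\in F'$ is feasible. Indeed, an exit requires only $q^Tz\ge0$. A move between ordinary states with rows $q$ and $q'$ requires
$$q^Tz\ge\alpha(q'^Tz-q'^T\theta).$$
This holds because $q'^Tz-q^Tz\le M/\tau=\frac12\le q'^T\theta$. Since $\Phi^Tc>0$, claim 1 follows as in Lemma 3.4.

For $z\in F'$ we have $J_z(o)=0$ and
$$J_z(i,t)=-\tfrac12(1-t/\tau)+(t/\tau)(B-z_i).$$
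If $\max_iz_i>B$, a greedy policy enters a chain with $z_i$ maximal and never exits. It pays $J^*(s)$ at time $0$, positive costs along the chain, and $B$ at every time from τ on. Its loss is at least $\alpha^\tau B/(1-\alpha)\ge\alpha^\tau B\Lambda$. □

#### 5.3.2. *A polytope with no good centroid.*

Let $H_n=\sum_{i\le n}1/i$ and $a_i=(n+i)/(2n)\in(\frac12,1]$ for $i\in[n]$.

**Lemma 5.5.** *Let $N\ge4n^2H_n$ be an integer, and let*
$$F=\Big\{(x,y)\in\mathbb R_+^n\times\mathbb R_+^N:\ \sum_ix_i=n,\quad \sum_jy_j=\frac Nn\,a^Tx\Big\}.$$
*Then $F\subseteq[0,N]^{n+N}$ and $F$ contains a point $\le\mathbf 1$. The centroid of every nonempty face of $F$ has a coordinate at least $n/2$.*

A face that uses few $y$-coordinates makes one of them large. A face that uses many has most of its volume near one vertex of the $x$-simplex. The calculation for this second case is the one behind bottlenecks in closed queueing networks [8].

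*Proof.* The inclusion is clear. The point with $x=\mathbf 1$ and all $y_j$ equal is $\le\mathbf 1$.

A nonempty face is obtained by restricting the supports of $x$ and $y$ to nonempty sets $I$ and $K$. We have $\sum_jy_j\ge N/2$ on $F$. If $|K|\le4nH_n$, some $y$-coordinate of the centroid is thus at least $N/(2|K|)\ge n/2$.

Suppose that $|K|>4nH_n$. Put $\ell=|K|-1$ and $p=x/n$. The fiber of the face over $p$ is an $\ell$-dimensional simplex scaled by $a^Tp$. Under the uniform distribution on the face, $p$ therefore has density proportional to
$$(a^Tp)^\ell=\sum_{\kappa}\ell!\prod_{i\in I}\frac{(a_ip_i)^{\kappa_i}}{\kappa_i!}.$$
The sum runs over nonnegative integer vectors $(\kappa_i)_{i\in I}$ with total $\ell$. The integral of $\prod_ip_i^{\kappa_i}$ over the simplex is proportional to $\prod_i\kappa_i!$. So the law of $p$ is a mixture of Dirichlet laws with parameters $(\kappa_i+1)_{i\in I}$, and the mixing weights are proportional to $\prod_ia_i^{\kappa_i}$.

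Let $j=\max I$. Under the mixing law, the $\kappa_i$ with $i\ne j$ are independent geometric variables on $\{0,1,\dots\}$ with ratios $a_i/a_j$, conditioned on their sum being at most $\ell$. This conditioning cannot increase the expected sum. Hence
$$\mathbb E(1-p_j)=\frac{\mathbb E\sum_{i\in I\setminus\{j\}}(\kappa_i+1)}{\ell+|I|}\le\frac1{|K|}\sum_{i\in I\setminus\{j\}}\frac{a_j}{a_j-a_i}\le\frac{2nH_n}{|K|}<\frac12 .$$
Thus $\mathbb Ex_j>n/2$. □

*Proof of Theorem 5.3.* Let $n$ be the largest integer with $n+4n^2H_n+2\le m$. Then $n\ge3$, and $n$ is of order $\sqrt{m/\log m}$. Put $N=m-n-2$. Apply Lemma 5.4 to the polytope of Lemma 5.5, with $M=N$ and $B=n/3$. Injective affine maps preserve centroids, and $\alpha^{2N}\ge1-2N/(4m)\ge\frac12$. The loss is therefore at least $n\Lambda/6$ for every $c>0$. □

**Remark 5.6.** Consider any rule that depends only on the optimal set and commutes with affine bijections. It must select the barycenter of a simplex. The simplex with vertices $iH_de_i$, $i\in[d]$, contains $\mathbf 1$. The barycenter of its face with support $I$ has a coordinate $H_d\max(I)/|I|\ge H_d$. Lemma 5.4 with $B=H_d/2$ gives loss at least $H_{m-2}\Lambda/4$ for every weight, when $m\ge3$ and α is close enough to one. So no such rule guarantees an absolute constant times Λ.

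## 6. Consequences for the proposals of Le Tallec and Weber

### 6.1. The uniqueness assumption.

The lower bound for a single basic solution survives perturbation. Fix α and the state and action sets. Let the costs, transition probabilities, initial distribution and features vary, with the rows of Φ summing to one.

**Theorem 6.1.** *Let $\alpha\in(0,1)$, $m\ge2$ and $\rho<m-1$. There is a nonempty open set of instances with $m$ features and $m+2$ states in which $\varepsilon>0$ and every policy greedy for a basic solution has loss greater than $\rho\Lambda$.*

The proof is in the appendix.

**Corollary 6.2.** *If $\alpha(m-1)>1$, there is a nonempty open set of instances with $m$ features in which no self-consistent weight has a unique ALP solution.*

*Proof.* Take $1/\alpha<\rho<m-1$. A unique optimum for $c\ge0$ remains the unique optimum for nearby positive weights, so it is basic. Its greedy policies have loss greater than $\rho\Lambda>2\varepsilon/(1-\alpha)^2$. Self-consistency would contradict (2.1). □

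The hypothesis of Theorem 5.14 in [2] yields exactly such a weight. It is therefore not a generic property.

### 6.2. The relaxed problem.

For a constant Lyapunov function, problem (P) of [2] minimizes $\mathbf 1^Tc$ subject to $\mu_u\le c$, where $u$ is the ALP policy for $c$. A self-consistent weight has mass one.

**Proposition 6.3.** *In the instance of Section 3.1 with $k=1$, let $u$ be greedy for a basic solution that is optimal for $c$. If $\mu_u\le c$, then $\mathbf 1^Tc\ge1-\alpha+\alpha(m-1)$.*

*Proof.* On Δ the program minimizes $\sum_jw_jz_j$, where $w_j=c(t_{\{j\}})+(c(s)+c(b))/n$. If $ne_i$ is optimal, then $w_i=\min_jw_j$. The greedy policy has occupancy $1-\alpha$ at $s$ and α at $t_{\{i\}}$. Hence $\mathbf 1^Tc\ge nw_i\ge\alpha n+1-\alpha$. □

### 6.3. The reinforced program.

The reinforced program of [2] adds the constraints $(1-\alpha)\nu^TJ\ge c^T(I-\alpha P_u)J$ for all $u$. With the convention of [2] that tied actions are chosen uniformly, it admits no loss bound proportional to ε.

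**Proposition 6.4.** *There is a two-state instance with $\varepsilon=0$ in which, for every $c>0$, the only optimum of the reinforced program is $J=0$. With uniform tie-breaking, the loss is $\alpha/(2(1-\alpha))$.*

*Proof.* Take states $x,y$ with costs $0,1$. Let $L=\mathbb R^2$ and start at $x$. In both states the actions are "go to $x$" and "go to $y$". Feasibility gives $J(x)\le0$. The added constraint for "go to $x$" gives
$$c^TJ\le(1-\alpha+\alpha\,\mathbf 1^Tc)\,J(x)\le0 .$$
The vector $0$ is feasible. An optimum therefore has $c^TJ=0$ and $J(x)=0$, so it is $0$. The greedy policy then visits $y$ with probability $\frac12$ at each positive time. □

## 7. Conclusion

Tuning the state relevance weight cannot by itself give a guarantee independent of the number of features. For vertex solutions and $\alpha^2m\ge1$, the best possible factor is $m-1$. Bringing it down to a constant requires combining a number of vertex solutions proportional to $m$.

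Some gaps remain. The exact factor for $\alpha^2m<1$ is known only to lie between $(m-1)/k$ and $m/k$. For the Steiner point we have the order $m$ but not the constant. For the centroid at long horizons, the order lies between $\sqrt{m/\log m}$ and $m$.

## 8. Appendix

### 8.1. Proof of Theorem 6.1.

Take the instance of Section 3.1 with $k=1$, with $B$ and γ chosen so that (3.1) exceeds $\rho\Lambda$. Call a policy *trapped* if it never exits at $s$ and always stays at each trap it may choose from $s$. In this instance, every trapped policy has loss (3.1). The loss is continuous in the data, uniformly over stationary policies. So is ε, since Φ has full rank. It thus suffices to show that, in all nearby instances, every policy greedy for a basic solution is trapped.

Suppose not. Take counterexamples converging to our instance, with basic solutions $\Phi_l(\theta-z^l)$. Let $z^\circ=(\eta,2,\dots,2)$ with $\eta>0$ small. It satisfies (3.2) strictly, so it is feasible for large $l$. After passing to a subsequence, there are two cases.

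*Case 1: $\|z^l\|\to\infty$ and $z^l/\|z^l\|\to d$.* Dividing the constraints by $\|z^l\|$ gives $d_0\ge0$ and $d_i\ge\alpha d_0$. By optimality for a positive weight, $\Phi_l(z^l-z^\circ)$ has a nonpositive entry. So does $\Phi d$, which forces $d_0=0$. Since $d\neq0$, we have $\max_{i\in[n]}d_i>d_0$.

*Case 2: $z^l\to z$.* The limit satisfies (3.2). If $z_0>0$, the point $z'$ of (3.3) is strictly below $z$ in every coordinate. Moving $z'$ slightly toward $z^\circ$ gives a strictly feasible point that is still strictly below $z$. This contradicts the optimality of $z^l$ for large $l$. Hence $z_0=0$.

Each $z^l$ is a vertex, so at least $n+1$ constraints are tight at $z$. If a constraint for entering a trap is tight, then $z_i=B+\bar z/\alpha>B$ for some $i$. Suppose none is. The constraints for staying in a trap and for exiting from $s$ are slack. The tight constraints are then among those at $o$, at $b$, and the $n$ inequalities $z_i\ge\alpha z_0$. At least $n-1$ of $z_1,\dots,z_n$ therefore vanish, and the remaining one equals $n\bar z\ge n>B$.

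Put $\sigma_l=\max\{1,\|z^l\|\}$. In both cases,
$$\frac{\max_{i\in[n]}z^l_i-z^l_0-B}{\sigma_l}$$
has a positive limit. The action values at $z^l$ differ by $o(\sigma_l)$ from those computed with the unperturbed data. For large $l$, a greedy policy at $s$ thus chooses only traps whose coordinate $z_i^l$ is within $o(\sigma_l)$ of the maximum. At these traps it strictly prefers to stay. It is therefore trapped, a contradiction. □
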